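# Averaging the Hidden Weights of Random Functional-Link Nets: Lower Bounds from Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Igelnik and Pao proposed to improve the random vector functional-link (RVFL) net by drawing $K$ nets of $n$ units and averaging their hidden weights according to the Pincus formula. We determine what this can achieve when the dimension $d\ge2$ is fixed and the hidden weights are uniform in a cube. Our main tool is a reduction, valid for any activation and target, from averaged nets to random nets drawn without knowledge of the target. Suppose that the Lipschitz constant of the activation and the output weights are polynomially bounded, and that $n\le K\le e^{cn}$. Then: 1) on the variation ball of the units $t_+^r$, the Pincus average with any score that ignores the order of the units has worst-case error at least $cn^{-(2r+1)/(2d)}/\sqrt{\log K}$, and this order is attained; 2) on Lipschitz functions its worst-case error is at least $cn^{-1/d}$; and 3) both lower bounds hold, up to powers of $\log n$, for every convex averaging rule that ignores the order of the units. An example shows that the symmetry assumption cannot be dropped.**

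## I. Introduction

The purpose of this paper is to find the limits of the ensemble construction of Igelnik and Pao [1]. An RVFL net on $I^d=[0,1]^d$ has the form

$$\sum_{i=1}^n a_i\,g(w_i\cdot x+b_i). \tag{1}$$

The hidden layer $\theta=(\theta_1,\dots,\theta_n)$, with units $\theta_i=(w_i,b_i)$, is random, and only the $a_i$ are trained. In [1, Sec. I] it is proposed to draw $K$ hidden layers $\theta^1,\dots,\theta^K$ uniformly, compute their errors $\mathcal E(\theta^k)$, and form

$$\theta^*=\sum_{k=1}^K p_k\theta^k,\qquad p_k=\frac{\exp[-\lambda\mathcal E(\theta^k)]}{\sum_{j=1}^K\exp[-\lambda\mathcal E(\theta^j)]}. \tag{2}$$

This is a Monte-Carlo version of the formula of Pincus [2] for a minimum point, and the net with hidden layer $\theta^*$ is expected in [1] to be nearly optimal. The same weighted mean is the basic step of consensus-based optimization [3]. We ask how large $K$ must be for this expectation to be met.

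The error of a net does not change when its units are renumbered. That this symmetry hinders the averaging of weights is a familiar observation [4], [5]. It does not by itself give a bound, because a finite sample breaks the symmetry: for large $\lambda$, formula (2) returns almost exactly the best of the $K$ nets.

The two extremes between which (2) lies are well understood. Barron [6] separated fixed basis functions from trained ones. On the variation ball of $t_+^r$, with $\alpha=(2r+1)/(2d)$, the best $n$ fixed functions give an error of order $n^{-\alpha}$, while $n$ trained units give $n^{-\alpha-1/2}$. These results are due to Makovoz [7] and to Siegel and Xu [8]. Upper bounds for random hidden layers are given in [9]–[11], and for partly trained ones in [12].

The lower bounds for random nets in [13], [14] require a hidden layer that is independent of the target. The nonlinear widths of Temlyakov [15] allow a choice from a finite list of subspaces. Neither framework covers (2), where $\theta^*$ depends on the target and ranges over a continuum. As far as we know, the only lower bounds previously applicable to $\theta^*$ were those for fully trained nets. We improve on them by a factor of order $\sqrt{n/\log K}$, which is best possible.

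There are four theorems. Theorem 1 reduces an averaged net to a somewhat wider random net whose law does not depend on the target. Theorem 2 derives the lower bounds, both for (2) and for arbitrary symmetric rules. Theorem 3 shows that the bound for (2) on the variation ball is attained. Theorem 4 shows that it fails without symmetry.

Section II states the results and Section III explains the proofs. Section IV gives the consequences for the size of an ensemble, and Section V concludes. The longer proofs are in the Appendix.

## II. Main Results

Fix integers $d\ge2$ and $r\ge0$. Positive constants $c,C$ depend only on $d$ and $r$ and may change from line to line. Put $D=d+1$, $U=[-1,1]^D$ and $\Theta=U^n$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the norm of $L^2(I^d)$. Let $n,K\ge2$, and let $\theta^1,\dots,\theta^K$ be independent and uniform in $\Theta$. A common scale of the weights can be absorbed in $g$.

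A *rule* is a Borel map that assigns a probability vector $p$ to $(\theta^1,\dots,\theta^K)$. Its output is $\theta^*=\sum_kp_k\theta^k$.

- A rule is *symmetric* if $p$ is unchanged when the units of any one net are permuted. Thus $p$ is a function of the unordered nets.
- A *Pincus rule* has the form (2), where the score $\mathcal E:\Theta\to R$ is invariant under permutations of the units, and $\lambda\ge0$ is any function of the unordered nets.

A rule may depend on the target in any way.

We say that a finite set $Z$ *$\delta$-covers* $\theta\in\Theta$ if every unit $\theta_i$ is at distance less than $\delta$ from a point of $Z$.

*Theorem 1:* Let $0<\delta\le1/4$ and $\log(K/\delta)\le cn$. There are probability laws $Q_1$ and $Q_2$ on subsets of $U$ with at most $Cn$ and $Cn\log n$ points, respectively, which depend only on $d,n,K,\delta$ and have the following properties for every Borel set $G\subset\Theta$.

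(a) If $\mathsf P(\theta^*\in G)\ge1/2$ for some Pincus rule, then

$$Q_1\{Z:\ Z\ \delta\text{-covers a member of }G\}\ge(K/\delta)^{-C}.$$

(b) If $\mathsf P(\theta^*\in G)\ge1/2$ for some symmetric rule, then

$$Q_2\{Z:\ Z\ \delta\text{-covers a member of }G\}\ge(K/\delta)^{-C\log(1/\delta)}.$$

To apply this to approximation, let $\Lambda\ge2$ and let $g$ have Lipschitz constant at most $\Lambda$ on $[-D,D]$. For $z=(w,b)$ write $g_z(x)=g(w\cdot x+b)$, and define

$$\rho_\Lambda(f,\theta)=\min\Big\{\Big\|f-\sum_{i=1}^na_ig_{\theta_i}\Big\|:\ \sum_{i=1}^n|a_i|\le\Lambda\Big\}.$$

*Corollary 1:* Under the conditions of Theorem 1, let $f\in L^2(I^d)$, and suppose that a Pincus rule gives $\rho_\Lambda(f,\theta^*)\le\varepsilon$ with probability at least $1/2$. Draw $\lceil2(K/\delta)^C\rceil$ independent hidden layers from $Q_1$. With probability at least $3/4$, one of them approximates $f$ within $\varepsilon+D\Lambda^2\delta$.

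Thus, for each individual target, Pincus averaging can be replaced by selection among polynomially many nets of comparable width.

We consider two classes of targets. Let $\sigma(t)=t_+^r$, which is the unit step when $r=0$, and put

$$\mathcal V_r=\Big\{\int_{\partial U}\sigma_z\,d\tau(z):\ |\tau|(\partial U)\le1\Big\},\qquad \alpha=\frac{2r+1}{2d},$$

where $\tau$ is a signed measure. Let $\mathcal L$ consist of the functions with $|f|\le1$ and $|f(x)-f(y)|\le\sum_j|x_j-y_j|$. This is the Lipschitz condition of [1, Theorem 3].

*Theorem 2:* Let $g$ and $\Lambda$ be as above, and consider either of the following cases.

(a) Pincus rules, with $N=n$ and $m=\log(nK\Lambda)$.

(b) All symmetric rules, with $N=n\log n$ and $m=\log(n\Lambda)\log(nK\Lambda)$.

If $m\le cN$, there exist $f\in\mathcal V_r$ and $f'\in\mathcal L$ such that every rule of the given kind satisfies

$$\mathsf P\Big\{\rho_\Lambda(f,\theta^*)>\frac{cN^{-\alpha}}{\sqrt m}\Big\}>\frac12,\qquad \mathsf P\big\{\rho_\Lambda(f',\theta^*)>cN^{-1/d}\big\}>\frac12. \tag{3}$$

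The targets depend on $n,K,\Lambda$ and $g$, but not on the rule. In case (a), $\Lambda$ may be any fixed power of $nK$ without changing the order of the bounds.

In the next two theorems $n$ is sufficiently large and $\Lambda=n^{r+2}$. We take $g=\sigma$ if $r\ge1$, and the sigmoid $g(t)=1/(1+e^{-n^2t})$ if $r=0$.

*Theorem 3:* Let $n\le K\le e^n$. For every $f\in\mathcal V_r$ there is a Pincus rule, with score arbitrarily close to $\rho_\Lambda(f,\cdot)$, such that with probability at least $1-e^{-\sqrt K}$

$$\rho_\Lambda(f,\theta^*)\le\frac{Cn^{-\alpha}}{\sqrt{\log K}}. \tag{4}$$

By Theorem 2(a), the right side of (4) is therefore the exact order of the worst-case median error of the best Pincus rule for $n\le K\le e^{cn}$.

*Theorem 4:* Let $r\ge1$ and $K\ge n^{2\alpha+4}$. For every $f\in\mathcal V_r$ there is a score, not required to be permutation invariant, for which (2) with $\lambda=1$ gives $\rho_\Lambda(f,\theta^*)\le Cn^{-\alpha-1/2}$ with probability at least $1-1/n$.

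## III. Sketch of the Proofs

We describe the ideas of Theorems 1–3, and then give the short proofs of Corollary 1 and Theorem 4.

After a symmetric rule has chosen its weights, the order of the units in each net is still uniformly random. We reveal the units of $\theta^*$ one at a time. Each is a weighted sum of draws without replacement from $K$ urns. After suitable smoothing, its conditional density is at most a multiple of a fixed density that has only a center and a scale as parameters. The multiple has bounded expectation as long as two units remain in each urn. Rejection sampling then places all the units but one inside an independent sample of size $Cn$. We use Esseen's inequality [16] for the density bound. Rejection sampling is used as in the simulation of channels [17].

For a Pincus rule, the net of largest weight supplies the smoothing. That net is not independent of the weights. However, once the other nets are known, the rounded weights have only polynomially many possible values, and a union bound removes the dependence.

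A general rule admits no such count. There we add a small noise and enumerate the $O(\log(1/\delta))$ nets of largest weight. We cut the list at a point after which the weights decay slowly, so that the remaining nets smooth one another.

For Theorem 2 we construct a random target that any fixed subspace approximates well only with exponentially small probability. This is a large-deviation form of the width bounds in [6], [8].

Theorem 3 combines three known devices: the smoothing property of the Radon transform [18], local sampling inequalities [19], [20], and the adaptive partitions of Birman and Solomjak [21].

*Proof of Corollary 1:* Take $G=\{\theta:\rho_\Lambda(f,\theta)\le\varepsilon\}$. We have $\|g_z-g_{z'}\|\le D\Lambda|z-z'|$ on $U$. Hence every $Z\subset U$ that $\delta$-covers a member of $G$ satisfies

$$\operatorname{dist}\big(f,\operatorname{span}\{g_z:z\in Z\}\big)\le\varepsilon+D\Lambda^2\delta. \tag{5}$$

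By Theorem 1(a), all the draws fail with probability at most $e^{-2}<1/4$. ∎

*Proof of Theorem 4:* By (14) of the Appendix with $m=\lfloor cn\rfloor$, some $\theta^0\in\Theta$ approximates $f$ within $Cn^{-\alpha-1/2}$ with $\sum|a_i|\le C$. Regard hidden layers as vectors in $R^{nD}$, and define the score by

$$e^{-\mathcal E(\theta)}=1+\frac{\theta\cdot\theta^0}{2nD}\in[1/2,\,3/2].$$

The expectation of $e^{-\mathcal E(\theta)}\theta$ is $\theta^0/(6nD)$. Put $t=6nDK^{-1}\sum_ke^{-\mathcal E(\theta^k)}$, so that $t\le9nD$. Hoeffding's inequality gives, with probability at least $1-1/n$,

$$|t\theta^*-\theta^0|\le Cn\sqrt{(\log n)/K}\le Cn^{-\alpha-1/2}.$$

Since $\sigma_{tz}=t^r\sigma_z$ and $\sigma$ is locally Lipschitz, the output weights $t^ra_i$ give the required error. Their absolute sum is at most $Cn^r\le\Lambda$. ∎

## IV. Consequences for the Use of Ensembles

Table I shows how many nets are needed to come within a constant factor of the trained rate $n^{-\alpha-1/2}$ throughout $\mathcal V_r$. Here $r\ge1$, $g=\sigma$ and $\Lambda=n^{r+2}$. The entries follow from Theorems 2–4, and their constants also depend on the factor allowed.

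TABLE I
ENSEMBLE SIZE NEEDED TO REACH THE TRAINED RATE

| Rule | Number of nets |
|---|---|
| Pincus rule | $e^{cn}$ necessary, $e^n$ sufficient |
| Any symmetric rule | $\exp[cn/(\log n)^{1+2\alpha}]$ necessary |
| Formula (2) with an order-dependent score | $\lceil n^{2\alpha+4}\rceil$ sufficient |

The second row includes weights based on ranks, the plain average of the best few nets, and weights computed jointly from the functions that the $K$ nets realize. The third row is not an algorithm, since its score uses a good net known in advance. It identifies symmetry as the cause of the obstruction.

For Lipschitz targets and $d\ge3$, the rate $n^{-1/2}$ of [1, Theorem 3] cannot hold with a constant uniform over $\mathcal L$. For a single random net this follows from the classical width argument. Theorem 2 shows that the ensemble does not restore this rate while $\log(nK\Lambda)\le cn$.

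## V. Conclusions and Recommendations

Under the assumptions of Section II, Pincus averaging improves on the best fixed basis for $\mathcal V_r$ by a factor of order $\sqrt{\log K}$. Keeping the best net already achieves this gain. Other symmetric rules can add at most a power of $\log n$ when $\Lambda$ is polynomial in $n$.

A substantially better method must leave this setting. It might align the units before averaging, as in [5], evaluate the averaged net and revise the weights, or resample in several rounds. Our lower bounds do not cover these methods.

We have not determined whether the logarithmic losses in Theorem 2(b) are necessary, or whether the bound on the output weights can be removed for the usual activations.

## Appendix

*Proof of Theorem 1:* Put $T=\lceil8K/\delta\rceil$ and $\Gamma=U\cap T^{-1}\mathbb Z^D$. Let $\nu_{y,s}$ be the probability density on $R^D$ proportional to $e^{-|x-y|/s}$. Let $\mathcal N$ be the set of these densities with $y\in\Gamma$ and $s\in\{1/T,2/T,\dots,2\}$. Rounding $y$, and rounding $s$ upward, shows that every $\nu_{y,s}$ with $y\in U$ and $1/T\le s\le2$ is at most $2^De$ times a member of $\mathcal N$.

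Let $\mathcal A$ be the family of finite sets $Z\subset R^D$ such that $Z\cup\{z\}$ $\delta$-covers a member of $G$ for some $z\in\Gamma$. This family is closed under enlargement. It suffices to construct laws, independent of $G$ and of the rule, under which $\mathcal A$ has the stated probabilities. Indeed, we may then add a uniform point of $\Gamma$, losing a factor $\#\Gamma\le T^C$, and project all points coordinatewise onto $U$.

*Step 1:* Call a net *regular* if $\phi(\eta)=n^{-1}\sum_je^{\mathrm i\eta\cdot\theta_j}$ satisfies

$$|\phi(\eta)|^2\le1-c_1\min(1,|\eta|^2),\qquad|\eta|\le T. \tag{6}$$

For a suitable $c_1=c_1(d)>0$, all $K$ nets are regular with probability at least $7/8$.

*Proof:* Except with probability $Ce^{-cn}$, the empirical covariance of a net is at least $1/6$ times the identity. We have $|\phi(\eta)|^2=n^{-2}\sum_{j,l}\cos[\eta\cdot(\theta_j-\theta_l)]$, and $\cos t\le1-t^2/3$ for $|t|\le2$. This gives (6) for $|\eta|\le1/D$.

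For $|\eta|\ge1/D$, the characteristic function of the uniform law on $U$ has modulus at most $1-c$. Both it and $\phi$ are $D$-Lipschitz. Hoeffding's inequality on a grid of small constant mesh gives (6) in this range, except with probability $CT^De^{-cn}$. Now sum over the $K$ nets and use the hypothesis on $\log(K/\delta)$.

*Step 2:* Put $C_2=16(D+1)/c_1$. Fix a collection of unordered regular nets, and give them independent uniform orders. Let their weights $p_k\ge0$ have sum at most one. Let $1/T\le h\le s\le2$, where $s^2=h^2+\sum p_k^2$. Suppose that

$$\Sigma(\xi):=\sum_k\min(1,p_k^2|\xi|^2)\ge\min\Big(\frac{C_2}2\log t,\ t\Big)-1 \tag{7}$$

whenever $|\xi|\le1/h$ and $t=s|\xi|\ge1$.

Put $Y_i=\sum_kp_k\theta^k_i$. Let $\zeta_1,\dots,\zeta_n$ be uniform in $U$, independent of one another and of the orders. Let $\mathcal F_i$ be generated by the first $i$ units of each net and by $\zeta_1,\dots,\zeta_i$. Then there is $\nu\in\mathcal N$ such that, for $i<n$, the conditional density of $Y_i+h\zeta_i$ given $\mathcal F_{i-1}$ is at most $M_i\nu$, where

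$$\mathsf EM_i\le C. \tag{8}$$

The variable $M_i$ is $\mathcal F_{i-1}$-measurable and does not involve the $\zeta_j$.

*Proof:* Arrange the weights in decreasing order and assign their indices alternately to two groups $A$ and $A'$. Each group contributes at least $(\Sigma(\xi)-1)/2$ to the sum in (7).

Let $y=\mathsf EY_i$, which does not depend on $i$. Write $Y_i-y=Y^A+Y^{A'}$, where the two terms are the centered sums over the groups. Put

$$F_A=\mathsf E\big(e^{2|Y^A|/s}\mid\mathcal F_{i-1}\big),\qquad S_A=\sup_x\mathsf P\big(|Y^A-x|\le h\mid\mathcal F_{i-1}\big),$$

and define $F_{A'},S_{A'}$ in the same way.

The conditional density at $x$ equals $(2h)^{-D}\mathsf P(|Y_i-x|\le h\mid\mathcal F_{i-1})$. On the event $|Y_i-x|\le h$,

$$e^{|x-y|/s}\le e\big(e^{2|Y^A|/s}+e^{2|Y^{A'}|/s}\big).$$

The two sums are conditionally independent. Choose $\nu\in\mathcal N$ with $\nu_{y,s}\le2^De\,\nu$. The density is then at most $M_i\nu$, where

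$$M_i=C(s/h)^D(F_AS_{A'}+F_{A'}S_A).$$

The factors in each product depend on disjoint groups of nets, so they are independent. Hoeffding's lemma and $\sum p_k^2\le s^2$ give $\mathsf EF_A\le C$. It remains to prove $\mathsf ES_A\le C(h/s)^D$, the group $A'$ being treated identically.

Esseen's inequality [16] states that every random vector $X$ in $R^D$ satisfies

$$\sup_x\mathsf P(|X-x|\le h)\le Ch^D\int_{|\xi|\le1/h}|\mathsf Ee^{\mathrm i\xi\cdot X}|\,d\xi.$$

Let $\phi_{k,i}$ be the empirical characteristic function of the $\ell=n-i+1\ge2$ unrevealed units of net $k$. These units form a uniformly random subset of that net. Separating equal and distinct pairs gives, for $|\eta|\le T$,

$$\mathsf E|\phi_{k,i}(\eta)|^2=\frac1\ell+\Big(1-\frac1\ell\Big)\frac{n|\phi_{k,1}(\eta)|^2-1}{n-1}\le1-\frac{c_1}2\min(1,|\eta|^2).$$

Thus $\mathsf E|\phi_{k,i}(\eta)|\le\exp[-(c_1/4)\min(1,|\eta|^2)]$. Apply Esseen's inequality conditionally, take expectations, and use the independence of the nets. By (7) and the choice of $C_2$,

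$$\mathsf ES_A\le Ch^D\int_{|\xi|\le1/h}e^{-c_1(\Sigma(\xi)-1)/8}\,d\xi\le Ch^D\int_{R^D}\frac{d\xi}{(1+s|\xi|)^{D+1}}\le C(h/s)^D.$$

*Step 3:* Consider a finite random process in Euclidean spaces that reveals, at step $i$, a point $X_i\in R^D$ and possibly other data. Suppose that the density of $X_i$ given the past is at most $M_i\nu$, where $\nu$ is a fixed probability density and $M_i$ is determined by the past. For an integer $N$, let $Q_\nu$ be the law of the set of $2N$ independent points with density $\nu$. Then

$$\mathsf P\Big(\{X_i\}_i\in\mathcal A,\ \sum_iM_i\le N\Big)\le2Q_\nu(\mathcal A). \tag{9}$$

*Proof:* We generate the process from an infinite independent sample $Z_1,Z_2,\dots$ with density $\nu$. At step $i$, let $q_i$ be the required conditional density. Read the unused sample points in order, accepting $z$ with probability $q_i(z)/(M_i\nu(z))$, and let $X_i$ be the first accepted point. Generate the other data of this step from their conditional law, using fresh randomness. The resulting process has the correct law.

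Given the past, the number $N_i$ of points read is geometric with mean $M_i$ and is independent of the data generated at this and all later steps. Hence $N_i$ has conditional mean $M_i$ given the whole process. On the event in (9), Markov's inequality shows that $\sum N_i\le2N$ with conditional probability at least $1/2$. In that case $\{Z_1,\dots,Z_{2N}\}$ contains every $X_i$ and so belongs to $\mathcal A$.

*Step 4:* Part (a) holds.

*Proof:* Let $\mathcal H$ be the $\sigma$-field of all the unordered nets, and $\mathcal H_j$ that of the unordered nets other than $j$. Given $\mathcal H$, the $K$ orders are independent and uniform.

Suppose that net $j$ has minimal score, and let $\mathcal E'$ be the least of the other scores. The weights (2) are proportional to

$$v_j=1,\qquad v_k=tq_k\quad(k\ne j),$$

where $t=e^{-\lambda(\mathcal E'-\mathcal E(\theta^j))}$ and $q_k=e^{-\lambda(\mathcal E(\theta^k)-\mathcal E')}$ lie in $[0,1]$. Round $t$ and all $q_k$ down to multiples of $1/T$, and normalize. The resulting probability vector $\tilde p$ has its largest entry at $j$, and

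$$\|p-\tilde p\|_1\le4K/T\le\delta/2.$$

Every $q_k$ is nonincreasing in $\lambda$, so the rounded vector $(q_k)$ takes at most $KT+1$ values as $\lambda$ varies. Allowing all $T+1$ values for the rounded $t$, we obtain an $\mathcal H_j$-measurable list $\mathcal P_j$ of at most $4KT^2$ vectors. It contains $\tilde p$, and each of its members has its largest entry at $j$.

Fix $j$, condition on $\mathcal H_j$, and suppose that the other nets are regular. For $p\in\mathcal P_j$, apply Step 2 to those nets with

$$h=p_j\ge1/K,\qquad \zeta_i=\theta^j_i,\qquad s=\|p\|_2.$$

Condition (7) holds because $\Sigma(\xi)=(s^2-h^2)|\xi|^2\ge(s|\xi|)^2-1$ for $|\xi|\le1/h$. We obtain multipliers $M_i(j,p)$ for the points $X_i(p)=\sum_kp_k\theta^k_i$, $i<n$.

Let $j^*$ be the first index of minimal score. The pair $(j^*,\tilde p)$ is $\mathcal H$-measurable, and for fixed $(j,p)$ the multiplier $M_i(j,p)$ does not involve net $j$. Therefore (8) also holds for $M_i(j^*,\tilde p)$ conditionally on $\mathcal H$, whenever all nets are regular. For $N=\lceil Cn\rceil$ with $C$ large, the probability that all nets are regular and $\sum_{i<n}M_i(j^*,\tilde p)>N$ is thus at most $1/8$.

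If $\theta^*\in G$, then $\{X_i(\tilde p)\}_{i<n}\in\mathcal A$, since a point of $\Gamma$ covers the last unit. Hence, with probability at least $1/2-1/8-1/8=1/4$, there are $j$ and $p\in\mathcal P_j$ such that the nets other than $j$ are regular and

$$\{X_i(p)\}_{i<n}\in\mathcal A,\qquad\sum_{i<n}M_i(j,p)\le N.$$

Take a union bound over $j$ and the list, and apply (9) conditionally on $\mathcal H_j$. This gives

$$\frac14\le K\cdot4KT^2\cdot2\max_{\nu\in\mathcal N}Q_\nu(\mathcal A).$$

The uniform mixture of the laws $Q_\nu$, $\nu\in\mathcal N$, therefore gives $\mathcal A$ probability at least $T^{-C}$.

*Step 5:* Part (b) holds.

*Proof:* Condition on $\mathcal H$, suppose that all nets are regular, and relabel them so that $p_1\ge\dots\ge p_K$. Put $h=\delta/4$ and

$$s_j^2=h^2+\sum_{k>j}p_k^2,\qquad0\le j\le K.$$

Let $J$ minimize $s_je^{j/C_2}$. Since $s_J\ge h$ and $s_0\le2$,

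$$J\le C_2\log(2/h),\qquad s_{J+j}\ge s_Je^{-j/C_2}\quad(0\le j\le K-J).$$

We check (7) for the nets $k>J$, with $s=s_J$. Let $|\xi|\le1/h$ and $t=s|\xi|\ge1$, and let $j$ be the number of these nets with $p_k|\xi|\ge1$. Then

$$\Sigma(\xi)=j+(s_{J+j}^2-h^2)|\xi|^2\ge j+t^2e^{-2j/C_2}-1.$$

Either $j\ge(C_2/2)\log t$, or the second term is at least $t$. So Step 2 applies, with auxiliary independent variables $\zeta_i$, and yields $\nu$ and $M_i$.

Round $p_1,\dots,p_J$ down to multiples $\tilde p_k$ of $1/T$, and put

$$H_i=\sum_{k\le J}\tilde p_k\theta^k_i,\qquad X_i=H_i+\sum_{k>J}p_k\theta^k_i+h\zeta_i.$$

Then $|X_i-\theta^*_i|\le K/T+h<\delta$.

Condition further on the unordered collection of the $n$ tuples $(\theta^1_i,\dots,\theta^J_i)$. Now $H_1,\dots,H_n$ is a uniform ordering of a known list, independent of the orders of the other nets. Reveal it one term at a time as well. The density of $X_i$ given the past is at most

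$$\frac{n}{n-i+1}\,M_i\,\bar\nu,\qquad\text{where}\quad\bar\nu(x)=\frac1n\sum_{l=1}^n\nu(x-H_l).$$

These multipliers have total expectation at most $Cn\log n$ over $i<n$. Take $N=\lceil Cn\log n\rceil$ with $C$ large. Step 1, Markov's inequality and (9) then give

$$1/4\le2\,\mathsf EQ_{\bar\nu}(\mathcal A),$$

where the expectation is restricted to the event that all nets are regular.

The density $\bar\nu$ is specified by the nets and by a label. The label consists of $J$, the original indices of the $J$ leading nets, their rounded weights, and $\nu$. There are at most $T^{C\log(1/\delta)}$ possible labels.

Each fixed label defines a law that involves neither $G$ nor the rule: draw the nets uniformly, form $\bar\nu$, and sample $2N$ points from it. Bounding the term of the actual label by the sum over all labels, we see that the probabilities of $\mathcal A$ under these laws add up to at least $1/8$. Their uniform mixture proves (b). ∎

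Theorems 2 and 3 use the following form of a standard property of the Radon transform [18]. Put $\gamma=2r+1$ and $\kappa=(d+\gamma)/2$.

*Lemma 1:* For $\varphi\in L^2(I^d)$, the function $u(z)=\langle\sigma_z,\varphi\rangle$ satisfies $\|u\|_{H^\kappa(F)}\le C\|\varphi\|$ on every face $F$ of $U$.

*Proof:* First consider a bounded part of the hyperplane $w_1=1$. Write $z=(1,v,b)$ and $x=(x_1,x')$, and extend $\varphi$ by zero. Derivatives of $u$ of order at most $r$ are bounded by $C\|\varphi\|$. Those of order $r+1$ have the form $r!\,\mathcal R\psi$, where $\psi$ is a monomial in $x'$ times $\varphi$ and

$$\mathcal R\psi(v,b)=\int\psi(-b-v\cdot x',x')\,dx'.$$

It suffices to bound $\chi(v)\mathcal R\psi$ in $H^{(d-1)/2}(R^d)$ for a fixed smooth cutoff $\chi$. Its Fourier transform in $b$ is $\Phi(v,t)=\chi(v)\hat\psi(-t,-tv)$. For every multi-index $\mu$ of order $j\le d$,

$$\iint(1+|t|)^{d-1-2j}|\partial_v^\mu\Phi|^2\,dv\,dt\le C\|\varphi\|^2.$$

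For $|t|\le1$ this follows from the compact supports. For $|t|>1$ it follows from the substitution $\xi=(t,tv)$, whose Jacobian is $|t|^{d-1}$, and Plancherel's theorem for monomial multiples of $\psi$. Now apply Plancherel's theorem in $v$, together with

$$(1+|t|+|\eta|)^{d-1}\le C(1+|t|)^{d-1}+C(1+|t|)^{-d-1}|\eta|^{2d}.$$

The other hyperplanes $w_j=\pm1$ are treated in the same way. On the faces $b=\pm1$, the function $u$ is a polynomial with coefficients $O(\|\varphi\|)$ where $|w|<1/d$. Away from $w=0$, the identity $u(z)=|w_j|^ru(z/|w_j|)$ reduces the estimate locally to the preceding case by a smooth change of variables. ∎

*Proof of Theorem 2:* In Steps 1–3, $1\le m_0\le N_0$ are integers.

*Step 1:* Let $\psi_1,\dots,\psi_{m_0}$ be random elements of $L^2(I^d)$, and let $t>0$. Suppose that, given its predecessors, each $\psi_j$ has distance at least $t$ from any prescribed subspace of dimension at most $2N_0$ with probability at least $1/2$. Let $\epsilon_j$ be independent uniform signs, independent of the $\psi_j$. Then every subspace $V$ of dimension at most $N_0$ satisfies

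$$\mathsf P\Big\{\operatorname{dist}\Big(\sum_j\epsilon_j\psi_j,V\Big)\le t\sqrt{m_0/20}\Big\}\le e^{-m_0/10}. \tag{10}$$

*Proof:* Write the component of $\psi_j$ orthogonal to $V+\operatorname{span}(\psi_1,\dots,\psi_{j-1})$ as $t_je_j$. Here $t_j\ge0$, and $e_j$ is a unit vector, or zero if $t_j=0$. The coordinate of the sum along $e_j$ is

$$\epsilon_jt_j+\sum_{i>j}\epsilon_i\langle\psi_i,e_j\rangle.$$

Call $j$ favorable if $\epsilon_j$ has the sign of the second term, with zero counted as positive. Revealing the signs in reverse order shows that, given the $\psi_j$, these events are independent and have probability $1/2$.

Let $X$ count the favorable $j$ with $t_j\ge t$. The squared distance is at least $t^2X$. Averaging first over the signs and then successively over the $\psi_j$ gives

$$\mathsf Ee^{-X}\le\big[1-(1-e^{-1})/4\big]^{m_0}\le e^{-0.15m_0}.$$

Markov's inequality gives (10).

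*Step 2:* Let $z=(1,v,b)$ be uniform in the set $|v|\le1/(8d)$, $-5/8\le b\le-3/8$. Independent copies of $\sigma_z$ satisfy the hypothesis of Step 1 with $t=cN_0^{-\alpha}$.

*Proof:* Put $l=\lceil\kappa\rceil$ and let $0<h\le1/(8l)$. Let $\Delta$ be the forward difference of order $l$ and step $h$ in $x_1$. It maps $L^2(I^d)$ to $L^2([0,7/8]\times I^{d-1})$ with norm at most $2^l$. We have

$$\Delta\sigma_z(x)=h^r\Psi\big((x_1+v\cdot x'+b)/h\big),$$

where $\Psi$ is a fixed nonzero bounded function supported in $[-l,0]$. For every $x'$, the support in $x_1$ lies in $[1/8,3/4]$. Thus $\|\Delta\sigma_z\|^2=c_3h^\gamma$, where $c_3=\int\Psi^2$.

For $\varphi$ in the range space, extended by zero, $\langle\Delta\sigma_z,\varphi\rangle$ is the difference of order $l$ and step $h$ in $b$ of the function $u$ of Lemma 1. Extend $u$ from the face to $H^\kappa(R^d)$ and use $|e^{\mathrm ih\xi}-1|^l\le C|h\xi|^\kappa$. This gives

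$$\mathsf E\langle\Delta\sigma_z,\varphi\rangle^2\le Ch^{d+\gamma}\|\varphi\|^2.$$

Let $\dim W\le2N_0$. Summing over an orthonormal basis of $\Delta W$, we find that the projection of $\Delta\sigma_z$ on $\Delta W$ has mean squared norm at most $CN_0h^{d+\gamma}$. For $h=cN_0^{-1/d}$ this is at most $c_3h^\gamma/4$. With probability at least $1/2$, therefore,

$$\operatorname{dist}(\sigma_z,W)\ge2^{-l}\operatorname{dist}(\Delta\sigma_z,\Delta W)\ge2^{-l}(c_3h^\gamma/2)^{1/2}.$$

*Step 3:* There are random targets $f\in\mathcal V_r$ and $f'\in\mathcal L$ such that, whenever $\dim V\le N_0$, each of the events

$$\operatorname{dist}(f,V)\le cN_0^{-\alpha}m_0^{-1/2},\qquad\operatorname{dist}(f',V)\le cN_0^{-1/d} \tag{11}$$

has probability at most $e^{-m_0/10}$.

*Proof:* For the first event take $f=m_0^{-1}\sum_j\epsilon_j\sigma_{z_j}$ and use Steps 1 and 2.

For the second, divide $I^d$ into $M$ congruent cubes, with $9N_0\le M\le CN_0$. To each cube associate the function equal to the distance to its boundary inside it, and to zero outside. These functions are orthogonal and have norm $cM^{-1/2-1/d}$. Every signed sum of distinct ones belongs to $\mathcal L$.

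Draw $N_0$ of them without replacement. At each draw at least $8N_0$ remain. A subspace of dimension at most $2N_0$ therefore captures, on average, at most a quarter of the squared norm of the next function. Step 1 applies with $N_0$ terms and $t=cN_0^{-1/2-1/d}$.

*Step 4:* The bounds (3) hold.

*Proof:* Put $\delta=\Lambda^{-2}n^{-2\alpha-3}$. In both cases the hypothesis $m\le cN$ implies $\log(nK\Lambda)\le cn$. If its constant is small, then $n$ is large and Theorem 1 applies. It gives a law $Q$ on sets of at most $N_0=\lceil CN\rceil$ points. The lower bound in that theorem exceeds $e^{-m_0/10}$ for some integer $m_0\le Cm\le N_0$.

Consider either class, and denote the corresponding threshold in (11) by $2\varepsilon$. By Step 3 and Fubini's theorem, some fixed target $f$ in the class satisfies

$$Q\big\{Z:\operatorname{dist}(f,\operatorname{span}\{g_z:z\in Z\})\le2\varepsilon\big\}\le e^{-m_0/10}.$$

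Since $N\le n^2$ and $n$ is large, $D\Lambda^2\delta=Dn^{-2\alpha-3}\le\varepsilon$. If a rule of the given kind had $\mathsf P\{\rho_\Lambda(f,\theta^*)\le\varepsilon\}\ge1/2$, then Theorem 1 and (5) would contradict the last display. ∎

*Proof of Theorem 3:* Write $f=\int\sigma_z\,d\tau(z)$. We use dyadic subcubes of the faces of $U$, assigning their boundaries so that the generations form nested partitions of $\partial U$.

A unit $\theta_i$ *hits* a cube if $|\theta_i|\ge1/2$ and $\theta_i/|\theta_i|$ lies in it. For a cube of side $\ell$ this has probability $c_4\ell^d$, where $c_4=c_4(d)>0$. A cube is *filled* if each of its $q^d$ congruent subcubes is hit. Here $q$ is a sufficiently large constant.

*Step 1:* Let $\tau'$ have total variation at most one and be carried by finitely many disjoint filled cubes $B$, of sides $\ell_B$. Then there are coefficients with $\sum|a_i|\le C$ and

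$$\Big\|\int\sigma_z\,d\tau'-\sum_ia_i\sigma_{\theta_i}\Big\|^2\le C\sum_B|\tau'|(B)^2\ell_B^\gamma. \tag{12}$$

*Proof:* Let $u$ be as in Lemma 1, and let $X$ be the set of points $\theta_i/|\theta_i|$ with $|\theta_i|\ge1/2$. Since $\kappa>d/2$, the Bramble–Hilbert lemma, including its fractional form [22], gives a polynomial $P$ of degree less than $\kappa$ with

$$\sup_B|u-P|\le C\ell_B^{\gamma/2}|u|_{H^\kappa(B)}.$$

For large $q$, Markov's inequality for polynomials gives $\sup_B|P|\le2\max_{X\cap B}|P|$. Hence

$$\sup_B|u|\le C\ell_B^{\gamma/2}|u|_{H^\kappa(B)}+2\max_X|u|.$$

The squared seminorms of disjoint cubes sum to at most those of the faces. Lemma 1 and the Cauchy–Schwarz inequality therefore yield

$$\int u\,d\tau'\le C\Big(\sum_B|\tau'|(B)^2\ell_B^\gamma\Big)^{1/2}\|\varphi\|+2\max_X|u|. \tag{13}$$

The distance from $\int\sigma_z\,d\tau'$ to twice the absolutely convex hull of $\{\sigma_z:z\in X\}$ is the supremum of $\int u\,d\tau'-2\max_X|u|$ over $\|\varphi\|\le1$. Thus (13) and the homogeneity of $\sigma$ give (12).

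*Step 2:* For every integer $1\le m\le cn$, a uniform $\theta\in\Theta$ satisfies

$$\mathsf P\Big\{\min_{\sum|a_i|\le C}\Big\|f-\sum_ia_i\sigma_{\theta_i}\Big\|\le Cn^{-\alpha}m^{-1/2}\Big\}\ge e^{-Cm}. \tag{14}$$

*Proof:* Choose a dyadic $h$ with $n^{-1/d}\le h<2n^{-1/d}$. Call a cube of side $h$ heavy if its $|\tau|$-measure exceeds $1/m$. Write $\tau=\tau'+\tau''$, where $\tau''$ is the restriction to the heavy cubes.

For $\tau'$ we use the first $\lfloor n/2\rfloor$ units. They fill all the faces, except with probability $Ce^{-cn}$. Starting from the faces, split a cube whenever its side exceeds $h$ and all its children are filled. A cube of side $2^jh$ is terminal with probability at most $C\exp(-c2^{jd})$, and its $|\tau'|$-measure is at most $2^{jd}/m$. The sum in (12) over the terminal cubes therefore has expectation at most

$$\frac{Ch^\gamma}m\sum_{j\ge0}2^{j(d+\gamma)}\exp(-c2^{jd})\le\frac{Ch^\gamma}m.$$

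With probability at least $1/2$, the terminal cubes are filled and that sum is at most $Ch^\gamma/m$.

For $\tau''$, start from the heavy cubes and split a cube of side $2^{-j}h$ whenever its $|\tau|$-measure exceeds $2^{j\gamma}/m$. Fewer than $m2^{-j\gamma}$ cubes are split at depth $j$, so the process ends. Each terminal cube satisfies $|\tau|(B)\ell_B^\gamma\le h^\gamma/m$. Hence the sum in (12) is at most $h^\gamma/m$.

To fill these cubes we must hit $M\le Cm$ disjoint small cubes. Their hitting probabilities $\pi_l$ satisfy $c2^{-dj_l}/n\le\pi_l\le C/n$, and their depths satisfy $\sum_lj_l\le Cm$. The probability that each is hit by exactly one of the remaining $\lceil n/2\rceil$ units is at least

$$(n/2-M)^M\Big(\prod_l\pi_l\Big)\Big(1-\sum_l\pi_l\Big)^n\ge e^{-Cm}.$$

The two groups of units are independent. Adding the two approximations proves (14).

*Step 3:* The bound (4) holds.

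*Proof:* If $r=0$, the chosen sigmoid satisfies $\|g_z-\sigma_z\|\le C/n$ for $z\in U$ with $|z|\ge1/2$. When $|w|\ge1/(4d)$, this follows by integrating along a largest coordinate of $w$. Otherwise it follows from $|w\cdot x+b|\ge1/4$. Only such units were used above, so (14) holds for $g$ as well.

Take $m=\lfloor c\log K\rfloor$, with $c$ so small that (14) applies and its right side is at least $K^{-1/2}$. With probability at least $1-e^{-\sqrt K}$, one of the $K$ nets then has error at most $Cn^{-\alpha}/\sqrt{\log K}$.

Finally, use the symmetric score $\mathcal E(\theta)=\rho_\Lambda(f,\theta)+t\sum_ib_i$. For two given nets, the events of a tie at distinct values of $t$ are almost surely disjoint. Hence there are arbitrarily small $t>0$ for which ties have probability zero. Choose $\lambda$, as a function of the scores, so that the lowest score receives weight at least $1-t$. Then

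$$\rho_\Lambda(f,\theta^*)\le\min_k\rho_\Lambda(f,\theta^k)+2nt+2D\Lambda^2t,$$

and a small enough $t$ gives (4). ∎
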